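# Pseudo-Token Thresholds for Translation Equivariant Transformer Neural Processes on Stationary Lattice Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo-tokens make transformer neural processes affordable, but in practice their number must grow with the data set. We study how fast it must grow, and what is learned when it grows too slowly. The data are an arbitrary stationary field on $\mathbb Z^d$, observed on a Bernoulli subset of a cube with $N$ sites. The model is a translation equivariant pseudo-token transformer with ReLU networks, fixed and sufficiently large depth and width, and clipped predictive parameters. It computes with exact real numbers of at most quasi-polynomial magnitude. We identify three limits of the best loss attainable with $M$ pseudo-tokens. If $M\to\infty$ but stays below a small power of $N$, the limit is the Bayes risk given the invariant σ-algebra. If $M=cN/\log N$, it tends to the Bayes risk given the Pinsker σ-algebra as $c\to0$, and to the risk of exact Bayesian prediction as $c\to\infty$. For finite-valued fields under the Brier score, order $N/\log N$ pseudo-tokens are therefore necessary and sufficient for optimal prediction, unless the sites are independent given the Pinsker σ-algebra. The lower bounds hold for every encoder. The upper bounds use explicit weights and make no claim about training.

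## 1 Introduction

Neural processes (NPs; Garnelo et al., 2018) learn a map from observed data to predictions. For spatial data it is natural to ask that this map commute with translations. Ashman et al. (2024) built this symmetry into attention. They also proved that a translation equivariant NP which is accurate on a small interval remains accurate on larger ones, when both the model and the ground truth have a finite receptive field.

All their larger experiments use the translation equivariant pseudo-token transformer NP (TE-PT-TNP). Here the targets see the context only through $M$ pseudo-tokens, which reduces the cost from quadratic in $N$ to $O(MN)$. The authors name the need for $M$ to grow with the data as one of two main drawbacks, and leave it to future work.

Stationarity gives some reason for hope, because one local rule then serves the whole domain. Moreover, a pseudo-token is a real vector, so counting bits does not limit what it can hold. We settle the question for networks of fixed size and for every stationary lattice field. Our contributions, in the setting of Section 2, are these.

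1. We identify the limiting loss exactly in three regimes of $M$ (Theorem 3.1). Each limit is the Bayes risk given a classical σ-algebra.
2. For finite-valued fields and the Brier score, we show that optimal prediction takes $\Theta(N/\log N)$ pseudo-tokens, and we characterise the exceptions (Corollary 3.2).
3. We prove a finite-size lower bound on log-loss that needs neither stationarity nor a lattice (Theorem 3.3). It allows unlimited numerical precision and depends only doubly logarithmically on the magnitude of weights and activations.

## 2 Background

Logarithms are natural. We write $H$ for entropy, $I$ for mutual information and $C$ for constants that may change from line to line. All σ-algebras are taken modulo null sets.

### 2.1 Neural Processes on Stationary Fields

Let $Y=(Y_x)_{x\in\mathbb Z^d}$ be a real-valued stationary field, with any observation noise included. We assume no ergodicity or mixing. Let $\Lambda=\{0,\dots,L-1\}^d$ and $N=L^d$. Fix $p\in(0,1)$, and let $\eta$ contain each site with probability $p$, independently of the other sites and of $Y$.

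A model receives the context $(x,Y_x)_{x\in\eta\cap\Lambda}$ and returns predictive parameters $\hat a_x\in[0,1]^k$ at each site. Its risk is
$$
\mathcal L=\frac1{(1-p)N}\,\mathbb E\sum_{x\in\Lambda\setminus\eta}\ell(\hat a_x,Y_x).
$$
The loss $\ell$ is any continuous function with $\mathbb E\max_a|\ell(a,Y_0)|<\infty$. One example, when $\mathbb EY_0^2<\infty$, is the Gaussian negative log-likelihood with mean and log-variance restricted to fixed bounded intervals. Another, for finite-valued fields, is the Brier score $|a-e_y|^2$, where $e_y$ is the one-hot vector of $y$.

The Bayes risk given a σ-algebra $\mathcal G$ is
$$
\mathcal R(\mathcal G)=\inf\{\mathbb E\,\ell(a,Y_0):a\text{ is }\mathcal G\text{-measurable}\}.
$$

### 2.2 Translation Equivariant Pseudo-Token Transformers

We use the architecture of Ashman et al. (2024). A cross-attention block updates a token $z\in\mathbb R^D$ at location $x$, using tokens $z_1,\dots,z_n$ at locations $x_1,\dots,x_n$:
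$$
\alpha_{h,m}=\operatorname{softmax}_m\rho_h(z^\top A_hz_m,\;x-x_m),
$$
$$
z\leftarrow z+\sum_{h,m}\alpha_{h,m}V_hz_m,\qquad
x\leftarrow x+\frac1n\sum_{h,m}(x-x_m)\,\phi_h(\alpha_{h,m}).
$$
It then applies $z\leftarrow z+\operatorname{MLP}(z)$. Here $A_h$ and $V_h$ are the query–key and value–output matrices of head $h$. The functions $\rho_h$, $\phi_h$ and all other MLPs are ReLU networks with two hidden layers. Our results hold with or without layer normalisation before the attention and the MLP.

A context token starts as an MLP of its observation, and a target token starts as a learned vector. Each pseudo-token starts as its own learned vector, at a learned offset from a weighted mean of the context inputs. There are $T$ layers, in the style of the induced set transformer (Lee et al., 2019). In each layer the pseudo-tokens attend to the context, and then the context and the targets attend to the pseudo-tokens, through separate blocks. A final MLP, clipped to $[0,1]^k$, gives $\hat a_x$.

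We call the computation made at a target the *decoder*. It depends on the context only through the pseudo-tokens and their locations at all layers. These form a vector
$$
\theta\in\mathbb R^P,\qquad P=TM(D+d),
$$
and the map from the context to $\theta$ is the *encoder*.

The model has *magnitude* $B\ge3$ if, for every context and target, the entries of $\theta$ and all weights and intermediate values of the decoder lie in $[-B,B]$. Softmax and layer normalisation count as single operations for this purpose, and the stabilising constant of the latter must lie in $[1/B,B]$. Precision is not limited. A fixed network applied to bounded observations has magnitude polynomial in $N$.

For a fixed depth, number of heads and choice of widths, let $\mathcal L_N^*(M)$ be the infimum of $\mathcal L$ over all models with at most $M$ pseudo-tokens and magnitude $\exp(\log^2N)$. The parameters may depend on $N$ and on the law of $Y$.

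### 2.3 Three σ-Algebras

For a function $V=V_0$ of the field, let $V_x$ be the same function of the field recentred at $x$.

The *invariant σ-algebra* $\mathcal I$ consists of the events unchanged by translation. It describes global quantities, such as a random lengthscale.

The *Pinsker σ-algebra* $\Pi$ consists of the events whose indicator $V$ satisfies $H((V_x)_{x\in\Lambda})=o(N)$. It describes the part of the field with zero entropy rate, such as the phase of a periodic component. By subadditivity, the same entropy bound holds for every finite-valued $\Pi$-measurable $V$. See Glasner et al. (2000) for background.

The *context σ-algebra* $\mathcal C_\delta$ is generated by $\eta_\delta\setminus\{0\}$ and the values of $Y$ on that set, where $\eta_\delta\subset\mathbb Z^d$ is an independent Bernoulli($\delta$) set. Thus $\mathcal R(\mathcal C_p)$ is the risk of exact Bayesian prediction on the infinite lattice.

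We have $\mathcal I\subset\Pi\subset\mathcal C_p$. The first inclusion is immediate and the second is proved in Lemma B.2.

A *quantiser* $\chi$ maps $\mathbb R$ to $\{1,\dots,q\}$ by dividing it into $q$ intervals. We take the endpoints among the points where the distribution function of $Y_0$ is differentiable, which excludes only a Lebesgue null set. Define $\mathcal C_{\delta,\chi}$ like $\mathcal C_\delta$, with $\chi(Y_x)$ in place of $Y_x$.

## 3 How Many Pseudo-Tokens Are Needed?

Say that an architecture is *large enough* if its depth, number of heads and widths all exceed a constant $n_0(d)$, given by the construction in Appendix C.

**Theorem 3.1.** *Fix a large enough architecture. There is $\gamma>0$, depending only on $d$ and $T$, such that the following hold for every stationary field, context density and loss as in Section 2.1.*

*(i) If $M_N\to\infty$ and $M_N\le N^\gamma$, then*
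$$\lim_{N\to\infty}\mathcal L_N^*(M_N)=\mathcal R(\mathcal I).$$

*(ii) At the lower end of the scale $N/\log N$,*
$$\lim_{c\downarrow0}\ \lim_{N\to\infty}\mathcal L_N^*(cN/\log N)=\mathcal R(\Pi).$$

*(iii) At its upper end,*
$$\lim_{c\uparrow\infty}\ \lim_{N\to\infty}\mathcal L_N^*(cN/\log N)=\mathcal R(\mathcal C_p).$$

*In (ii) and (iii) the inner limit may be read as either a lower or an upper limit. The lower bounds hold for every fixed architecture, even if the encoder is replaced by an arbitrary measurable map of the permitted magnitude.*

See Appendix D for the proof. Since the encoder is arbitrary, the lower bounds also cover perceiver-style models, and models that apply full self-attention to the context first.

The lower bound in (i) includes bounded $M$. A fixed TE-PT-TNP with bounded observations therefore does no better, on large domains, than a predictor that outputs one value for the whole domain. This is so however accurate it was on its training window.

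The gap between (ii) and (iii) closes only in a degenerate case.

**Corollary 3.2.** *Let $Y$ take $q$ values, let $\ell$ be the Brier score, and fix a large enough architecture. Then $\mathcal L_N^*(M_N)\to\mathcal R(\mathcal C_p)$ for $M_N=C_d\log(q+1)\,N/\log N$. If the variables $Y_x$ are conditionally independent given $\Pi$, some $M_N=o(N/\log N)$ also achieves this limit. Otherwise every sequence that achieves it satisfies $\liminf M_N\log N/N>0$.*

### 3.1 An Exchange Rate Between Pseudo-Tokens and Observations

The scale $N/\log N$ appears because a pseudo-token is worth about $\log N$ observations. One direction of this statement holds at every finite size.

**Definitions for the theorem.** Let $X\subset\mathbb R^d$ be any set of $N\ge2$ targets, and let $(Y_x)_{x\in X}$ have any joint law whose marginals on all subsets have finite discrete or differential entropy. Choose $m$ distinct targets uniformly at random. Let $H_m$ be the expected log-loss of the exact posterior for the last of them, given the values at the other $m-1$. Let $S$ be the number of scalar operations that the decoder performs at one target.

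**Theorem 3.3.** *Let $\ell(a,y)$ be a negative log-density which is $G(y)$-Lipschitz in $a$ for the maximum norm, with $\mathbb EG(Y_x)\le\bar G$ for all $x$. For every encoder, every model of magnitude $B$ and every $1\le m\le N$,*
$$
\frac1N\sum_{x\in X}\mathbb E\,\ell(\hat a_x,Y_x)\ \ge\ H_m-\frac{C\,T^3M(D+d)\log(NS\log B)}{m}-\frac{\bar G}N,
$$
*where $C$ is an absolute constant.*

The widths of the MLPs enter only through $\log S$. In the other direction, the architecture can store a random subsample of the context and use it optimally.

**Proposition 3.4.** *In the setting of Theorem 3.1, let $\chi$ be a quantiser with $q$ cells and let $\delta\in(0,1]$. Then*
$$
\limsup_{N\to\infty}\ \mathcal L_N^*\!\left(C_d\,\delta\log(q+1)\frac N{\log N}\right)\le\mathcal R(\mathcal C_{\delta p,\chi}).
$$

Theorem 3.3 is proved in Appendix A and Proposition 3.4 in Appendix C. Together they compare a small pseudo-token model with Bayesian prediction from a sparse sample. Appendix B shows that the information which survives in arbitrarily sparse samples is described by $\Pi$.

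## 4 Examples

**Gaussian processes.** Restrict a squared-exponential or Matérn Gaussian process with fixed hyperparameters to the lattice, and add independent Gaussian noise. The result has a spectral density, so it is a moving average of i.i.d. variables and $\Pi$ is trivial. With $o(N/\log N)$ pseudo-tokens, the model asymptotically gains nothing from its context.

**Periodic signals.** Let $Y_x=\cos(\omega x_1+\Theta)+\xi_x$, with $\omega/\pi$ irrational, $\Theta$ a uniform phase and $\xi$ i.i.d. Gaussian noise. Then $\mathcal I$ is trivial, while $\Theta$ is $\Pi$-measurable. One real number describes the whole signal, yet a model with $N^\gamma$ pseudo-tokens cannot exploit it. The obstruction lies in the decoder, whose output cannot oscillate often enough.

## 5 Related Work

**Neural processes.** Pseudo-token NPs were introduced by Feng et al. (2022). Wagstaff et al. (2022) bound the latent dimension that sum-pooling needs to approximate worst-case set functions. Young (2026a) compares the function classes of several NP families. Young (2026b) bounds the cost of amortising Gaussian process inference from above, and asks for lower bounds. For Gaussian processes, Stein (2014) and Burt et al. (2020) study the limits of low-rank and inducing-point approximations. We know of no earlier identification of the limiting risk of a pseudo-token architecture for general stationary data.

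**Capacity of networks.** Communication lower bounds for transformers, such as those of Sanford et al. (2023), assume finite precision. Kozachinskiy (2024) treats one-layer transformers at infinite precision through VC dimension. The bounds of Karpinski and Macintyre (1997) need no restriction on magnitude, but give a capacity of order $M^4$ here. We adapt the layer-by-layer count of Bartlett et al. (1998) to a piecewise polynomial surrogate of the decoder. Our construction combines attention as table lookup (Pérez et al., 2021) with the packing of logarithmically many symbols into one word (Arlazarov et al., 1970).

**Entropy theory.** The identification of $\Pi$ with information in remote coordinates goes back to Rokhlin and Sinai (1961). Rudolph and Weiss (2000) relate trivial $\Pi$ to near-independence on sparse sets. Lemma B.1 is a version of this principle for random samples, in the tradition of random orders (Kieffer, 1975; Alpeev et al., 2021), and we prove it for completeness. The entropy step in Theorem 3.3 is close to rate–distortion analyses of Bayesian learning (Jeon and Van Roy, 2022).

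## 6 Conclusion

For networks of fixed size and quasi-polynomial magnitude, stationarity does not remove the need for many pseudo-tokens. Well below $N/\log N$, they capture at most the zero-entropy part of a lattice field. No change to the encoder avoids this.

The results have limits. Theorem 3.1 concerns lattices and Bernoulli contexts. It does not determine the loss at a given finite $c$, or at a given $M$ between $N^\gamma$ and $N/\log N$ when $\mathcal R(\mathcal I)>\mathcal R(\Pi)$. Sinusoidal position features are not covered. Finally, the saving of a factor $\log N$ uses polynomially large weights, which gradient descent may not find.

## A The Capacity of the Decoder

We use the following bound (Warren, 1968; Pollack and Roy, 1993). Any $n\ge1$ real polynomials in $P$ variables, of degree at most $\nu\ge1$, realise at most $(Cn\nu)^P$ sign vectors in $\{-,0,+\}^n$.

For $\tau\le1/2$ the reciprocal of an integer, let $\mathcal A_\tau=\tau\mathbb Z^k\cap[0,1]^k$.

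**Lemma A.1.** *Consider a model of magnitude $B$ on a set $X$ of $N$ targets, and put $\Gamma=S\tau^{-1}\log B$. There is a function $F:\mathbb R^P\times\mathbb R^d\to\mathcal A_\tau$ with these properties.*

*(a) $|F(\theta,x)-\hat a_x|_\infty\le2\tau$ for every $x\in X$ and every $\theta$ produced by the encoder.*

*(b) As $\theta$ ranges over $\mathbb R^P$, the vector $(F(\theta,x))_{x\in X}$ takes at most $\exp(CPT^2\log(N\Gamma))$ values.*

*(c) For each $\theta$, the function $F(\theta,\cdot)$ changes value at most $\Gamma^{CT^2}$ times along any line.*

*Proof.* The decoder is a circuit of depth $O(T)$ built from affine maps, products, ReLUs, softmaxes and layer normalisations. On inputs bounded by $B+1$, each of these operations is $(SB)^C$-Lipschitz in the maximum norm.

Compute each softmax by subtracting the largest logit, exponentiating and normalising. Three functions are then not piecewise polynomial: $e^t$ on $(-\infty,0]$, $t^{-1}$ on $[1/2,2M]$, and $t^{-1/2}$ on $[1/B,(SB)^C]$. Each can be approximated within $\zeta$ by a piecewise polynomial whose degree and number of pieces are $O(\log(SB/\zeta))$. For $e^t$, use zero below $\log\zeta$ and Taylor polynomials on unit intervals above it. For the powers, use Taylor polynomials about the midpoints of dyadic intervals, where convergence is geometric. Extend the approximations by zero to $\mathbb R$.

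Substitute these approximations with $\zeta=\tau(SB)^{-C'T}$. For $C'$ large, induction on the depth shows that every intermediate value changes by at most $\tau$. Round the output to $\mathcal A_\tau$ and call the result $F$. This proves (a).

The new circuit has $O(T)$ levels and at most $\Gamma^C$ gates. Each gate is an affine map, a product, a maximum, or a univariate piecewise polynomial with degree and number of pieces at most $\nu=\Gamma^C$.

For (b), we refine a partition of $\mathbb R^P$ level by level. Suppose that on each part, every gate up to level $j$, at every $x\in X$, is a polynomial in $\theta$ of degree at most $\nu^j$. On one part, the branches taken at level $j+1$ are determined by the signs of at most $N\Gamma^C$ polynomials of that degree. These are the differences between a gate's input and its breakpoints, and between pairs of inputs to a maximum. Splitting by their signs multiplies the number of parts by at most $(N\Gamma^{CT})^P$ and establishes the hypothesis at level $j+1$. After the last level, the rounded outputs are constant on each part. Multiplying over the $O(T)$ levels gives (b).

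For (c), fix $\theta$ and repeat the argument with the coordinate along the line as the only variable. Each interval is now cut at the roots of at most $\Gamma^C$ nonzero polynomials of degree at most $\Gamma^{CT}$. The number of intervals and points therefore grows by a factor at most $\Gamma^{CT}$ per level. ∎

*Proof of Theorem 3.3.* Take $\tau=1/(2N)$ and $U=(F(\theta,x))_{x\in X}$. By Lemma A.1(b),
$$H(U)\le CT^3M(D+d)\log(NS\log B).$$
Let $x_1,\dots,x_m$ be the random targets, chosen independently of $(Y,\theta)$, and condition all entropies on them. The chain rule and exchangeability give $H(Y_{x_1},\dots,Y_{x_m})\ge mH_m$. On the other hand,
$$
H(Y_{x_1},\dots,Y_{x_m})\le H(U)+\sum_{i=1}^mH(Y_{x_i}\mid U)\le H(U)+\frac mN\sum_{x\in X}\mathbb E\,\ell(U_x,Y_x),
$$
because cross-entropy is at least entropy. By Lemma A.1(a), replacing $U_x$ by $\hat a_x$ changes each expected loss by at most $\bar G/N$. ∎

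## B Sparse Samples and the Pinsker σ-Algebra

The first lemma says that very sparse samples predict no better than $\Pi$. The second says that every positive density recovers $\Pi$.

**Lemma B.1.** *Let $Z_x=\chi(Y_x)$ for a quantiser with $q$ cells, and let $h(\delta)=H(Z_0\mid\mathcal C_{\delta,\chi})$. Then $\lim_{\delta\downarrow0}h(\delta)\ge H(Z_0\mid\Pi)$.*

*Proof.* Give the sites independent uniform labels $t_x\in[0,1]$. Let $\mathcal F_\delta$ be generated by all the labels and by the values $Z_x$ with $x\ne0$ and $t_x<\delta$. Then $h(\delta)=H(Z_0\mid\mathcal F_\delta)$. By reverse martingale convergence, $f_\delta(z)=\mathbb P(Z_0=z\mid\mathcal F_\delta)$ converges in $L^2$ to $f(z)=\mathbb P(Z_0=z\mid\bigcap_\delta\mathcal F_\delta)$. Put $g(z)=\mathbb E[f(z)\mid Y]$. Continuity of entropy and Jensen's inequality give
$$
\lim_{\delta\downarrow0}h(\delta)=\mathbb E[-\log f(Z_0)]\ge\mathbb E[-\log g(Z_0)].
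$$
Since $g$ is a probability vector, it suffices to prove that it is $\Pi$-measurable.

Take $n$ independent families of labels, keeping the same $Y$. Set $\delta=n^{-2}$ and average the $n$ resulting versions of $f_\delta(z)$. The $L^2$ distance of this average from $g(z)$ is at most $n^{-1/2}+\|f_\delta(z)-f(z)\|_2$, which tends to zero. The average depends only on the labels and on the values of $Z$ on a set of density at most $1/n$ that the labels determine.

Let $V=\mathbf 1\{g(z)>t\}$, where $t$ is not an atom of the law of $g(z)$. It follows that $V$ can be guessed from these data with error probability $\epsilon_n\to0$. After increasing $\epsilon_n$ by $1/n$, we may assume that the guess uses only a finite window.

Use translates of this guess at all $x\in\Lambda$. The vector $(V_x)_{x\in\Lambda}$ is independent of the labels. Given them, it is determined by the sampled values near $\Lambda$ and the set of wrong guesses. Hence, for large $n$,
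$$
\limsup_{N\to\infty}\frac1NH((V_x)_{x\in\Lambda})\le\frac{\log q}n+h_2(\epsilon_n),
$$
where $h_2$ is the binary entropy. Letting $n\to\infty$ shows that $V$ is $\Pi$-measurable. The admissible $t$ are dense, so $g(z)$ is $\Pi$-measurable too. ∎

**Lemma B.2.** *Let $V$ be finite-valued and $\Pi$-measurable, and let $\epsilon>0$. There is a quantiser $\chi$ such that, for every $\delta\in(0,p]$, some $\mathcal C_{\delta,\chi}$-measurable variable differs from $V$ with probability at most $\epsilon$. In particular $\Pi\subset\mathcal C_p$.*

*Proof.* Put $\epsilon'=(1-p)\epsilon/3$. Choose a quantiser $\chi$, a finite window $W$ and a function $b$ of $(\chi(Y_x))_{x\in W}$ such that $\mathbb P(b\ne V)\le\epsilon'$. These choices do not involve $\delta$.

Let $Q$ be a cube of side $s\to\infty$. Since $H(V_Q)=o(s^d)$, Markov's inequality applied to the negative log-probability of $V_Q$ gives a set $\mathcal B$ of configurations with $\log|\mathcal B|=o(s^d)$ and $\mathbb P(V_Q\in\mathcal B)\to1$. For $v\in\mathcal B$, define
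$$
E(v)=\#\{x\in Q:x+W\subset\eta_\delta,\ v_x\ne b_x\}.
$$
This count can be computed from the quantised sample. Let $\hat v$ minimise it.

Given $Y$, the mean of $E(v)$ is $\delta^{|W|}\operatorname{dist}(v,b_Q)$, where $\operatorname{dist}$ is the Hamming distance. The count depends on $O(s^d)$ independent indicators, each of which changes it by at most $|W|$. By McDiarmid's inequality, for each fixed $t>0$ a deviation of $ts^d$ has probability $e^{-\Omega(s^d)}$. A union bound over $\mathcal B$ shows that, with probability tending to one,
$$\operatorname{dist}(\hat v,b_Q)\le\operatorname{dist}(V_Q,b_Q)+o(s^d).$$
Therefore $\mathbb E\operatorname{dist}(\hat v,V_Q)\le(2\epsilon'+o(1))s^d$. For large $s$, some $x\in Q$ thus has $\mathbb P(\hat v_x\ne V_x)\le3\epsilon'$. Conditioning on $x\notin\eta_\delta$ multiplies this by at most $1/(1-p)$. Translating $x$ to the origin completes the proof. ∎

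## C The Construction

### C.1 Storing a Cube in a Pseudo-Token

Order $\Lambda$ by the value of $\sum_iL^{i-1}x_i$, and let the *anchor* $x_*$ be the first context site. Tile the lattice by the cubes
$$Q_g=x_*+sg+\{1,\dots,s\}^d,\qquad g\in\mathbb Z^d.$$
Fix a quantiser $\chi$ with $q$ cells and a set of offsets $\Omega\subset\{1,\dots,s\}^d$. The *word* of a cube is an integer with one base-$(q+1)$ digit for each offset in $\Omega$. The digit is $\chi(Y_x)$ if the corresponding site $x$ is a context site other than the anchor, and zero otherwise.

**Lemma C.1.** *Suppose $s^d(q+1)^{|\Omega|}\le N$. Consider any rule that assigns a prediction to a target as a function of its offset and the word of its cube. Every large enough architecture has a model of magnitude $N^{O(1)}$, with at most*
$$(2L/s+2)^d+s^d(q+1)^{|\Omega|+1}$$
*pseudo-tokens, which with probability $1-o(1)$ follows this rule within $1/N$ at all targets. If all targets use the word of $Q_0$ instead, the first term can be replaced by $3^d$.*

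*Proof.* Switch off the location updates, and centre the pseudo-locations at the mean $\bar x$ of the context inputs. Treat token coordinates as registers, one of which holds the constant 1. The residual connections preserve every register that is not being written.

We use a number of steps depending only on $d$. Each step attains any prescribed inverse-polynomial accuracy with polynomially large weights, provided that its inputs have a sufficient inverse-polynomial accuracy. The accuracies can therefore be chosen from the last step back to the first. Below, $\beta$, $A$ and $1/\varepsilon$ denote suitably large powers of $N$.

*Lookup.* Let a step function have breakpoints $t_1<\dots<t_{J-1}$, and store its $j$th value in pseudo-token $j$. A token with register $r$ gives pseudo-token $j\le J$ the score
$$\beta+\beta\sum_{i<j}(r-t_i),$$
and gives all others the score zero. This is a dot product of $(r,1)$ with a stored key. If $r$ is at least $N^{-2}$ from every breakpoint, the correct entry wins by at least $\beta N^{-2}$. One head thus evaluates the step function with negligible error. Different tables use different registers, so they can share pseudo-tokens.

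*Positions.* Place two flagged pseudo-tokens at $\bar x\pm L(1,\dots,1)$, with values $\pm1$. For a pseudo-token at $v$, use the logit $\beta\cdot\mathrm{flag}-\varepsilon|x_i-v_i|$. Up to negligible error, the head returns $\tanh(\varepsilon(x_i-\bar x_i))$. Multiplying by $1/\varepsilon$ gives $x_i-\bar x_i$ within $\varepsilon^2L^3$.

The pseudo-tokens now attend to the context with score $-\beta\sum_iL^{i-1}(x_i-\bar x_i)$, and so obtain $x_*-\bar x$. Every context and target token reads this vector and computes the integer vector $u=x-x_*$. The register $\operatorname{ReLU}(1-|u|_1)$ flags the anchor.

*Addresses.* Lookups give $g_i=\lfloor(u_i-1)/s\rfloor$. Affine maps then give an integer index for the offset $u-sg$, and an integer index $j\le(2L/s+2)^d$ for the cube. Another lookup gives $j^2$.

*Digits.* The initial MLP clips each observation to an interval whose interior contains the breakpoints of $\chi$. A lookup gives $\chi(Y_x)$. Since the distribution function is differentiable at the breakpoints, the probability that some observation lies within $N^{-2}$ of one is $O(1/N)$. One more lookup, on an integer encoding the offset and $\chi(Y_x)$, gives the term $w_x$ that the site contributes to its word.

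*Writing.* Pseudo-token $j$ attends to the context with query $(j^2,j,1)$. A context token in cube $j'$ uses the key $\beta(-1,2j',-j'^2)$ and the value $w_x$, so its score is $-\beta(j-j')^2$. The anchor instead uses the key $(0,0,\log A)$ and the value zero. ReLU networks can make this switch because the registers are bounded.

If cube $j$ holds $n_j\le s^d$ context sites other than the anchor, then $A$ times the output of the head is, up to negligible error,
$$\frac A{A+n_j}\sum_{x\ne x_*\text{ in cube }j}w_x.$$
For large $A$ this is the word, to the required accuracy.

*Reading.* A target fetches the word from pseudo-token $j$ by a lookup on its cube index. A last lookup, on an integer encoding the word and the offset, returns the prediction. To keep the token width independent of $k$, we count the $k$ output registers as part of the output layer: each token has $k$ such coordinates, and the last lookup and the final MLP pass them through unchanged. Thus all widths are understood to be at least $n_0(d)$ beyond the $O(k)$ coordinates needed to carry a prediction.

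The largest table has at most the stated size, and all values are polynomially bounded for every context. For the last claim of the lemma, clip each $u_i$ to $[0,s+1]$. This leaves $3^d$ cubes and does not affect $Q_0$.

If layer normalisation is present, store each token as $(z,-z,K,-K)$, padded with zeros. With a suitable constant gain, normalisation multiplies the token by $1+O(|z|^2/K^2)$. A polynomially large $K$ makes this error negligible. ∎

### C.2 Proof of Proposition 3.4

Fix $\epsilon>0$. By martingale and dominated convergence, there is a rule with risk at most $\mathcal R(\mathcal C_{\delta p,\chi})+\epsilon$ that uses only the quantised sample in a finite window $W\not\ni0$. Set
$$s=\left\lfloor\left(\frac{\log N}{4\delta\log(q+1)}\right)^{1/d}\right\rfloor.$$
If a target's window lies inside its cube, apply this rule to the context sites with offsets in $\Omega$. At the other targets, which form a vanishing fraction, output a constant.

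Suppose first that $\Omega$ is a Bernoulli($\delta$) set. The retained sites of a fixed cube then form a Bernoulli($\delta p$) set. Averaged over $\Omega$, the risk on that cube is at most $\mathcal R(\mathcal C_{\delta p,\chi})+\epsilon+o(1)$. This risk is bounded uniformly in $\Omega$, and $\mathbb P(|\Omega|>2\delta s^d)\to0$. Some deterministic $\Omega$ therefore satisfies both the risk bound and $|\Omega|\le2\delta s^d$.

For this choice $(q+1)^{|\Omega|}\le\sqrt N$. Lemma C.1 then uses at most $C_d\,\delta\log(q+1)N/\log N$ pseudo-tokens for large $N$.

It remains to account for the random anchor. With probability $1-o(1)$ it is among the first $\log N$ sites. Given the anchor, the later sites still belong to $\eta$ independently with probability $p$. All but $o(N)$ sites lie in cubes that are contained in $\Lambda$ and come entirely after the anchor. By stationarity, each such cube has the risk just computed. The exceptional sites and events contribute $o(1)$, because $\max_a|\ell(a,Y_0)|$ is integrable. ∎

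## D Proofs of Theorem 3.1 and Corollary 3.2

**Discretising the loss.** Fix $\epsilon>0$. By uniform continuity on compact sets and integrability, there are $\tau$, a quantiser $\chi$ and a finite table $\tilde\ell$ such that, with $Z_x=\chi(Y_x)$,
$$
\mathbb E\sup\big\{|\ell(a,Y_0)-\tilde\ell(a',Z_0)|:a'\in\mathcal A_\tau,\ |a-a'|_\infty\le2\tau\big\}\le\epsilon.\tag{1}
$$
Given a model, let $U_x=F(\theta,x)$ as in Lemma A.1 with $X=\Lambda$. By (1), the risk of the model is within $\epsilon$ of the risk of $U$ under $\tilde\ell$. For a fixed architecture $S=O(M)$, and so $\Gamma=O(M\log^2N)$.

**Proof of (i).** For $a\in\mathcal A_\tau$ and a cube $Q$, define $R(a)=\mathbb E[\tilde\ell(a,Z_0)\mid\mathcal I]$ and
$$
R_Q(a)=\frac{\sum_{x\in Q\setminus\eta}\tilde\ell(a,Z_x)}{(1-p)|Q|},\qquad
R'_Q(a)=\frac{\sum_{x\in Q\cap\eta}\tilde\ell(a,Z_x)}{p|Q|}.
$$
By the mean ergodic theorem and the independence of $\eta$, both averages converge to $R(a)$ in $L^1$ as the side of $Q$ grows. The convergence is uniform in the position of $Q$. By (1), $\mathbb E\min_aR(a)$ is within $\epsilon$ of $\mathcal R(\mathcal I)$.

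For the lower bound, choose $\gamma$ so small that $\Gamma^{CT^2}=o(L)$ whenever $M\le N^\gamma$. By Lemma A.1(c), $U$ changes value across only $o(N)$ nearest-neighbour edges of $\Lambda$. Tile all but $o(N)$ sites of $\Lambda$ by cubes of fixed side $s$. Then $U$ is constant on all but $o(N)$ of these cubes. On a cube $Q$ where it is constant, its normalised loss is at least $\min_aR_Q(a)$. Hence
$$\liminf_{N\to\infty}\mathcal L_N^*(M_N)\ge\mathbb E\min_aR_Q(a)-\epsilon.$$
Let $s\to\infty$ and then $\epsilon\to0$.

For the upper bound, fix $s$ and let every target output a minimiser of $R'_{Q_0}$. By Lemma C.1, with $\Omega$ the whole cube, a bounded number of pseudo-tokens suffices. With probability $1-o(1)$, the cube $Q_0$ lies in $\Lambda$, and its sites then come after the anchor. The risk is at most
$$
\mathbb E\min_aR(a)+2\,\mathbb E\max_a|R'_{Q_0}(a)-R(a)|+\mathbb E\max_a|R_\Lambda(a)-R(a)|+\epsilon+o(1).
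$$
Let $N\to\infty$, then $s\to\infty$, and then $\epsilon\to0$. ∎

**Proof of (ii).** For the lower bound, fix $\kappa>0$. Choose a finite-valued $\Pi$-measurable $V$ with $H(Z_0\mid V)\le H(Z_0\mid\Pi)+\kappa$. By Lemma B.1, choose $\delta>0$ with $h(\delta)\ge H(Z_0\mid V)-2\kappa$.

Condition on $\eta$, and let $M\le cN/\log N$. Lemma A.1(b) gives $H(U)\le C_1cN$ for large $N$, where $C_1$ depends only on $d$ and the architecture. Let $\eta'\subset\Lambda$ be an independent Bernoulli($\delta$) set. The chain rule, used in both directions, gives
$$
\delta N\,h(\delta)\le H(Z_{\eta'}\mid\eta')\le H(U)+H(V_\Lambda)+\delta\sum_{x\in\Lambda}H(Z_x\mid U,V_x).
$$
Since $H(V_\Lambda)=o(N)$, it follows that
$$
\frac1N\sum_{x\in\Lambda}I(Z_x;U\mid V_x)\le2\kappa+\frac{C_1c}\delta+o(1),\tag{2}
$$
uniformly over $\eta$ and over models.

If $U$ and $Z_x$ were independent given $V_x$, the expected value of $\tilde\ell(U_x,Z_x)$ would be at least $\mathbb E\min_a\mathbb E[\tilde\ell(a,Z_0)\mid V]\ge\mathcal R(\Pi)-\epsilon$. Pinsker's inequality compares the true joint law with this conditionally independent one, and gives
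$$
\mathbb E\,\tilde\ell(U_x,Z_x)\ge\mathcal R(\Pi)-\epsilon-\|\tilde\ell\|_\infty\sqrt{2I(Z_x;U\mid V_x)}.
$$
Sum over $x\in\Lambda\setminus\eta$, apply Cauchy–Schwarz and (2), and average over $\eta$. We obtain
$$
\liminf_{N\to\infty}\mathcal L_N^*(cN/\log N)\ge\mathcal R(\Pi)-2\epsilon-\frac{\|\tilde\ell\|_\infty}{1-p}\sqrt{4\kappa+2C_1c/\delta}.
$$
Let $c\to0$, then $\kappa\to0$, and then $\epsilon\to0$.

For the upper bound, take a finite-valued $\Pi$-measurable prediction with risk at most $\mathcal R(\Pi)+\epsilon$. By integrability, changing it on an event of small enough probability changes its risk by at most $\epsilon$. Lemma B.2 therefore provides a quantiser $\chi'$ with
$$\mathcal R(\mathcal C_{\delta p,\chi'})\le\mathcal R(\Pi)+2\epsilon\qquad\text{for all }\delta\in(0,1].$$
Given $c>0$, apply Proposition 3.4 with $\delta$ small enough. This shows that $\limsup_N\mathcal L_N^*(cN/\log N)\le\mathcal R(\Pi)$ for every $c>0$. ∎

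**Proof of (iii).** Every prediction is a function of the context. Stationarity therefore gives $\mathcal L\ge\mathcal R(\mathcal C_p)$ for every model. Conversely, $\mathcal R(\mathcal C_{p,\chi})$ decreases to $\mathcal R(\mathcal C_p)$ along refining quantisers that generate the Borel sets. Proposition 3.4 with $\delta=1$ completes the proof. ∎

**Proof of Corollary 3.2.** The first claim is Proposition 3.4 with $\delta=1$ and a quantiser that separates the $q$ values.

Under the Brier score, the optimal prediction given $\mathcal G$ is $\mathbb E[e_{Y_0}\mid\mathcal G]$. Since $\Pi\subset\mathcal C_p$,
$$
\mathcal R(\Pi)-\mathcal R(\mathcal C_p)=\mathbb E\big|\mathbb E[e_{Y_0}\mid\mathcal C_p]-\mathbb E[e_{Y_0}\mid\Pi]\big|^2.
$$
This vanishes exactly when $Y_0$ is independent of $\mathcal C_p$ given $\Pi$. The set $\eta$ is independent of $Y$ and contains any given finite set with positive probability. So the condition says that, given $\Pi$, the variable $Y_0$ is independent of every finite collection of other sites. By stationarity and the translation invariance of $\Pi$, this is conditional independence of all the $Y_x$.

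If the gap vanishes, a diagonal choice of $c\to0$ in Theorem 3.1(ii) gives a sequence $M_N=o(N/\log N)$ that attains $\mathcal R(\mathcal C_p)$. If the gap is positive, Theorem 3.1(ii) gives some $c>0$ with $\liminf_N\mathcal L_N^*(cN/\log N)>\mathcal R(\mathcal C_p)$. Since $\mathcal L_N^*$ is non-increasing, any sequence that attains the Bayes risk must eventually exceed $cN/\log N$. ∎
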